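\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{\textbf{Equilibrium Allocations in General Competing Mechanism Games without Separability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han (2023) characterizes the robust perfect Bayesian equilibrium (PBE) allocations of general competing mechanism games when agents' utilities are additively separable across principals. This paper gives characterizations without separability, both with and without the robustness refinement. There are at least three agents, who have finitely many types with a full-support prior and randomize independently across principals. A principal may offer any mechanism, finite or not, that has an equilibrium against every fixed profile of rival direct mechanisms. In place of separability, the environment is assumed to be economic, as it is when each principal has some money to divide among the agents. The PBE allocations are then the Bayesian incentive compatible profiles that meet an explicit bound stated in direct mechanisms. The robust PBE allocations have a recursive characterization, which reduces to Han's under separability. If, in addition, each principal can screen types and utilities are either separable or responsive to rivals' actions, the two sets coincide and the bound is a minmax value over tamper-proof punishments. Strongly robust allocations are characterized for separable economic environments.
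\end{abstract}

\section{Introduction}

Agents who deal with several principals know which mechanisms have been offered. With three or more agents, principals can use this knowledge to punish a rival who deviates. Yamashita (2010) shows that an incentive compatible allocation can therefore be sustained when each principal receives at least a certain lower bound. That bound is a min-max-min over all mechanisms and their continuation equilibria, so finding it is much the same as solving the game.

Han (2023, Theorem 2) obtains a bound stated in direct mechanisms. In his general competing mechanism game a principal may send a message to himself. The robust PBE allocations are the Bayesian incentive compatible (BIC) profiles that give each principal $j$ at least
\begin{equation}
\underline V_j=\min_{\pi_{-j}\in\Pi^B_{-j}}\ \max_{\pi_j\in\Pi_j^B}V_j(\pi_j,\pi_{-j}),\label{han}
\end{equation}
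where $V_j$ is expected utility and the domains are sets of BIC direct mechanisms.

\subsection{Motivation}

Two hypotheses stand behind (\ref{han}). The first is that agents' utilities are additively separable across principals. This excludes sellers of substitutes or complements. Without it, a deviator can make the agents want to lie to the principals who are supposed to punish him.

The second is robustness, which lets the deviator count on the best equilibrium of his own mechanism. In an ordinary PBE he must reckon with the worst one.

\subsection{Main Results}

This paper dispenses with both hypotheses. Throughout, there are at least three agents, types are finite with a full-support prior, and agents randomize independently across principals, as in Han's model. A principal may offer any mechanism that has an equilibrium against every fixed profile of rival direct mechanisms. Separability is replaced by the assumption that the environment is \emph{economic}. This holds if each principal has a positive budget, however small, to divide among the agents. It places no restriction on how the principals' other decisions interact.

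Theorem \ref{thm:pbe} characterizes the PBE allocations of every economic environment. The condition involves only direct mechanisms and misreports of types. With finite action sets it can be written as a finite Boolean combination of polynomial inequalities.

Theorem \ref{thm:robust} characterizes the robust PBE allocations when the environment is economic or separable at each principal. This characterization is recursive in general, and it reduces to (\ref{han}) under separability.

Theorem \ref{thm:minmax} gives a closed form for economic environments under two further conditions. Each principal must be able to screen types, and utilities must be either separable or \emph{responsive}, which means that the agents' preferences reveal what matters to a principal about his rivals' actions. PBE and robust PBE allocations then coincide. The bound is a minmax value in which the rivals are confined to \emph{tamper-proof} punishments. Responsiveness is automatic when payments are quasilinear and principals do not care directly about each other's actions.

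The idea is to treat the deviator as a planner in an implementation problem. The state is the profile of direct mechanisms that his rivals end up using. It is endogenous, so he can do more than respond to it: he can eliminate it, by offering an option that tempts an agent to lie to a rival. A single mechanism can do whichever is needed in every state.

Sections \ref{sec:model} and \ref{sec:eq} describe the game and the solution concepts. Section \ref{sec:menus} develops the tools, and Sections \ref{sec:pbe} and \ref{sec:robust} prove the theorems. Section \ref{sec:disc} treats standard mechanisms, strongly robust equilibria and finite mechanisms, and states the limits of the analysis.

\subsection{Related literature}

The closest papers are Han (2023) and Yamashita (2010). Lemma \ref{lem:reduce} below is a version of Yamashita's recommendation argument; the contribution here is to evaluate the resulting bound. Szentes (2010) points out, under complete information, why a principal may wish to keep discretion over his action. Han and Xiong (2023) identify canonical contracts for such principals with a single agent. Related folk theorems are due to Xiong (2013) and to Peters and Troncoso-Valverde (2013), who use a richer communication protocol. Ghosh and Han (2016) obtain explicit bounds in a repeated game. Attar, Campioni, Mariotti and Piaser (2021) show by example that the one-shot bound need not be the minmax over actions. Attar, Campioni, Mariotti and Pavan (2025) show that private disclosures, which are absent here, can raise it.

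Several tools come from implementation theory. Consensus with objections drawn from lower contour sets is due to Maskin (1999). Deceptions and economic environments are used as in Jackson (1991), and mixed deceptions as in Serrano and Vohra (2010). Perturbation by small lotteries follows Matsushima (1988) and Abreu and Sen (1991). Proposition \ref{prop:finite} adapts the mechanism of Abreu and Matsushima (1992). The recursion in Theorem \ref{thm:robust} resembles self-generation in Abreu, Pearce and Stacchetti (1990).

\section{General Competing Mechanisms\label{sec:model}}

There are $J\ge2$ principals and $I\ge3$ agents. Agent $i$ has a finite type set $X_i$, and the prior $F$ has full support on $X=\prod_iX_i$. Principal $j$ has a compact metric set of actions $A_j^\circ$, and $A_j=\Delta(A_j^\circ)$ carries the weak topology. The utilities $u_i(a,x)$ of the agents and $v_j(a,x)$ of the principals are continuous. They are extended to independent lotteries by taking expectations.

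An action $a\in A_j^\circ$ is \emph{dominated for agent $i$} by $b\in A_j$ if $u_i(b,a_{-j},x)>u_i(a,a_{-j},x)$ for all $(a_{-j},x)$.

\begin{definition}
The environment is \emph{economic at $j$} if every $a\in A_j^\circ$ is dominated for at least two agents, possibly by different lotteries. It is \emph{separable at $j$} if every agent's utility has the form $u_{ij}(a_j,x)+u_{i,-j}(a_{-j},x)$.
\end{definition}

Han assumes separability at every $j$. For an economic environment, let part of $j$'s action be a vector of payments $t_{ij}\ge0$ with $\sum_it_{ij}\le\bar t_j$, where $\bar t_j>0$. Suppose each agent strictly prefers a larger payment and does not care about the others' payments. At most one agent receives the whole budget, so every action is dominated for at least $I-1$ agents.

A \emph{direct mechanism} of principal $k$ is an element of $\Pi_k=A_k^X$. An \emph{option} of agent $i$ at $k$ is an element of $O_{ik}=A_k^{X_{-i}}$. Reporting $x_i$ to $\pi_k$ selects the option $\pi_k[x_i]=\pi_k(x_i,\cdot)$. The principal himself is called player $0$, with $X_{-0}=X$ and $O_{0k}=\Pi_k$. Put
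\begin{align*}
U_i(y_1,\dots,y_J\mid x_i)&=\sum_{x_{-i}}F(x_{-i}\mid x_i)\,u_i\big(y_1(x_{-i}),\dots,y_J(x_{-i}),x\big),\\
V_j(\pi)&=\sum_xF(x)\,v_j(\pi(x),x).
\end{align*}
A profile $\pi$ is BIC, written $\pi\in\Pi^B$, if $U_i((\pi_k[x_{ik}])_k\mid x_i)\le U_i(\pi[x_i]\mid x_i)$ for all $i$ and all $x_i,x_{i1},\dots,x_{iJ}\in X_i$.

A \emph{mechanism} is a Borel map $\gamma_j:M_{0j}\times M_{1j}\times\dots\times M_{Ij}\to A_j$, where the message spaces are separable metric spaces. It is \emph{standard} if $M_{0j}$ is a singleton. The principals choose mechanisms simultaneously. The agents see all of them, while a principal sees only his own. All messages are then sent simultaneously, and $j$ sends the one in $M_{0j}$.

Communication with $j$ is described by $c_j=(c_{0j},\dots,c_{Ij})$, where $c_{0j}\in\Delta(M_{0j})$ and $c_{ij}:X_i\to\Delta(M_{ij})$. Randomization is independent across players and across principals. Integrating out the messages gives a direct mechanism $g_j(\gamma_j,c_j)\in\Pi_j$.

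When $j$ is fixed, $\theta\in\Pi_{-j}$ denotes a profile of his rivals' direct mechanisms. A \emph{local equilibrium of $\gamma_j$ against $\theta$} is a Bayesian equilibrium $c_j$ of the game among $j$ and the agents with payoffs $v_j(\gamma_j(m),\theta(x),x)$ and $u_i(\gamma_j(m),\theta(x),x)$.

\begin{definition}
A mechanism is \emph{admissible} if it has a local equilibrium against every $\theta\in\Pi_{-j}$. Principal $j$ chooses from the class $\Gamma_j$ of all admissible mechanisms.
\end{definition}

All finite mechanisms are admissible. Some existence requirement is unavoidable, and Han (2023, Section 5) also imposes one on deviations.

\section{Notion of Equilibrium\label{sec:eq}}

A profile $c=(c_1,\dots,c_J)$ is a \emph{$j$-continuation equilibrium} at $\gamma$ if no type of any agent gains by changing her messages to one or several principals, and $j$ does not gain by changing his own message.

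\begin{definition}\label{def:pbe}
A \emph{PBE} consists of
\begin{enumerate}
\item[(i)] mechanisms $\gamma^*_k\in\Gamma_k$ and a profile $c^*$ that is a $j$-continuation equilibrium at $\gamma^*$ for every $j$; its \emph{allocation} is $\pi^*=(g_k(\gamma_k^*,c_k^*))_k$;
\item[(ii)] for each $j$ and each $\gamma_j\in\Gamma_j\setminus\{\gamma_j^*\}$, a $j$-continuation equilibrium $c^{\gamma_j}$ at $(\gamma_j,\gamma^*_{-j})$ in which the rivals keep their messages $c^*_{0k}$ and $j$ receives at most $V_j(\pi^*)$.
\end{enumerate}
It is \emph{robust} if, after each deviation, $j$ receives at most $V_j(\pi^*)$ in every $j$-continuation equilibrium of the form $(c_j,c_{-j}^{\gamma_j})$. It is \emph{strongly robust} if this bound holds in every $j$-continuation equilibrium in which the rivals keep their messages $c_{0k}^*$.
\end{definition}

Han's displayed definitions range over all profiles of mechanisms. Definition \ref{def:pbe} records the conditions used in the proof of his Theorem 2: only unilateral deviations are considered, and a principal does not react to a deviation that he cannot see.

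\section{Competing direct mechanisms with menus\label{sec:menus}}

Without separability, the options that an agent turns down matter, because she might combine them with a lie to another principal. We therefore record them.

A \emph{position} of principal $k$ is a tuple $p=(\pi_k,Y_0,\dots,Y_I)$ in which each \emph{menu} $Y_i\subseteq O_{ik}$ is closed and convex, $\pi_k\in Y_0$, and $\pi_k[x_i]\in Y_i$ for all $i\ge1$ and all $x_i$. With the Hausdorff metric on menus, the positions form a separable metric space. Write $p\preceq p'$ if the direct mechanisms agree and each menu of $p$ is contained in that of $p'$. The smallest position with direct mechanism $\pi_k$ is denoted $\langle\pi_k\rangle$, and $\langle\theta\rangle=(\langle\theta_k\rangle)_{k\ne j}$.

A profile of positions, with direct mechanisms $\pi$ and menus $Y_{ik}$, is \emph{$j$-stable} if
\begin{align}
U_i(y_1,\dots,y_J\mid x_i)&\le U_i(\pi[x_i]\mid x_i)&&\text{for all }i\ge1,\ x_i,\ y_k\in Y_{ik},\label{st1}\\
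V_j(y,\pi_{-j})&\le V_j(\pi)&&\text{for all }y\in Y_{0j}.\label{st2}
\end{align}
For a position $p$ of $j$ and positions $s$ of his rivals, we then say that $p$ is \emph{stable with} $s$, and write $V_j(p,s)$ for $V_j(\pi)$. Stability is preserved when menus shrink.

For $\pi_j\in\Pi_j$ and $\theta\in\Pi_{-j}$, define the lower contour sets
\begin{align*}
L_i(\pi_j,\theta)&=\{y\in O_{ij}:U_i(y,\theta[x_i]\mid x_i)\le U_i(\pi_j[x_i],\theta[x_i]\mid x_i)\text{ for all }x_i\},\quad i\ge1,\\
L_0(\pi_j,\theta)&=\{y\in\Pi_j:V_j(y,\theta)\le V_j(\pi_j,\theta)\}.
\end{align*}
Let $B_j(\theta)$ be the set of $\pi_j$ with $\pi_j[x_i]\in L_i(\pi_j,\theta)$ for all $i\ge1$ and all $x_i$. These are the direct mechanisms under which nobody gains by lying to $j$ alone. The set is compact and convex, and it contains the constant mechanisms. For $\pi_j\in B_j(\theta)$, let $\hat p(\pi_j,\theta)$ be the position with direct mechanism $\pi_j$ and menus $L_i(\pi_j,\theta)$.

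A \emph{deception} is a profile $\beta$ of maps $\beta_i:X_i\to\Delta(X_i)$. The truthful one is $\mathrm{id}$. For $y\in O_{ik}$ with $i\ge0$, put
\[
(y\beta)(x_{-i})=\sum_{\hat x_{-i}}\ \prod_{h\ne i}\beta_h(\hat x_h\mid x_h)\ y(\hat x_{-i}).
\]
Applying $\beta$ to the direct mechanism and to all menus turns a position $p$ into a position $p\beta$. This operation preserves $\preceq$. In the strategy profile $c_k\beta$, type $x_i$ draws $\hat x_i$ from $\beta_i(x_i)$ and then follows $c_{ik}(\hat x_i)$, while $c_{0k}$ is unchanged.

Given $(\gamma_k,c_k)$, each message of player $i\ge0$ yields an option when the other players follow $c_k$. The position $p(\gamma_k,c_k)$ \emph{generated} by $c_k$ has direct mechanism $g_k(\gamma_k,c_k)$, and its menus are the closed convex hulls of these options.

\begin{lemma}\label{lem:pos}
\begin{enumerate}
\item[(i)] A profile $c$ is a $j$-continuation equilibrium at $\gamma$ if and only if the positions it generates are $j$-stable.
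\item[(ii)] Let $\pi_j=g_j(\gamma_j,c_j)$. Then $c_j$ is a local equilibrium against $\theta$ if and only if $\pi_j\in B_j(\theta)$ and $p(\gamma_j,c_j)\preceq\hat p(\pi_j,\theta)$.
\item[(iii)] $p(\gamma_k,c_k\beta)=p(\gamma_k,c_k)\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equilibrium conditions in (i) and (ii) are the stated inequalities for the options yielded by single messages. They extend to closed convex hulls because $U_i$ and $V_j$ are continuous and affine in each option. For (iii), a message that yields $y$ under $c_k$ yields $y\beta$ under $c_k\beta$. The map $y\mapsto y\beta$ is continuous and affine on a compact set, so it commutes with taking closed convex hulls.
\end{proof}

By (iii), a mechanism that can generate $p$ can also generate every $p\beta$. The next construction shows that, in an economic environment, a principal need not accept any other equilibrium outcomes.

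Fix $j$ and a dense sequence $(b^n)_{n\ge1}$ in $A_j$. For $a\in A_j^\circ$, let $r_i(a)$ be the first $b^n$ that dominates $a$ for agent $i$, and let $r_i(a)=a$ if there is none. Domination is an open condition in $(a,b)$, by continuity and compactness. Hence $r_i$ is Borel, and $r_i(a)$ dominates $a$ whenever $a$ is dominated for $i$.

Let $P$ be a nonempty set of positions of $j$. In the mechanism $\gamma^P$, agent $i$ names a position in $P$, a type $\hat x_i$, and a finite set $T_i$ of positive integers, called \emph{dates}. In addition, each player $i\ge0$ may send an \emph{objection} $(y,n)\in O_{ij}\times\mathbb N$.

\begin{description}
\item[Rule 1.] If all agents name the same position $(\pi_j,Y_0,\dots,Y_I)$ and nobody objects, the outcome is $\pi_j(\hat x)$.
\item[Rule 2.] Suppose Rule 1 does not apply, but there is a player $i\ge0$ such that all agents other than $i$ name the same position $(\pi_j,Y_0,\dots,Y_I)$ and no player other than $i$ objects. If $i$ sends an objection $(y,n)$ with $y\in Y_i$, the provisional lottery is $y(\hat x_{-i})$ and the cutoff is $n$. Otherwise they are $\pi_j(\hat x)$ and $0$. All agents other than $i$ are \emph{entitled}.
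\item[Rule 3.] In all other cases the provisional lottery is $b^1$, the cutoff is $0$, and all agents are entitled.
\end{description}

Under Rules 2 and 3, an action is drawn from the provisional lottery and then revised. List in lexicographic order the pairs $(\tau,h)$ such that agent $h$ is entitled and $\tau\in T_h$ exceeds the cutoff. At each pair, the current action $a$ is replaced by a draw from $r_h(a)$. The outcome is the distribution of the final action.

The player in Rule 2 is unique. If two players qualified, nobody would object and, since $I\ge3$, all agents would agree. The map $\gamma^P$ is Borel because equality of positions and the relation $y\in Y_i$ are closed conditions, and each revision is a finite composition of Borel kernels. Let $\bar\gamma^P$ be the standard mechanism obtained by forbidding the principal to object.

\begin{lemma}\label{lem:canon}
\begin{enumerate}
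\item[(i)] Every $p\in P$ is generated by some strategy profile in $\gamma^P$.
\item[(ii)] Suppose the environment is economic at $j$. If the agents' strategies in $c_j$ are best replies in $\gamma^P$ against some $\theta$, then $p\beta\preceq p(\gamma^P,c_j)$ for some $p\in P$ and some deception $\beta$.
\end{enumerate}
Both statements hold for $\bar\gamma^P$ if $Y_0$ is a singleton in every position in $P$.
\end{lemma}

\begin{proof}
(i) Let every agent name $p$, report her true type and send no dates, and let nobody object. A unilateral change of message leads to Rule 1, or to Rule 2 without revisions. The options available to player $i$ are therefore exactly those in $Y_i$.

(ii) Let $H_i$ be the event that Rule 2 or 3 applies and agent $i$ is entitled, and let $a$ be the final action. Suppose $i$ adds a date $\tau$ to whatever message she sends. This affects neither the rule that applies nor who is entitled. If $\tau$ exceeds every integer in the original message profile, its only effect is to replace $a$ by $r_i(a)$ on $H_i$. The probability that $\tau$ does so exceed them tends to one as $\tau\to\infty$. Her expected gain therefore tends to
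\[
\mathbb E\Big[\mathbf 1_{H_i}\big(u_i(r_i(a),\theta(x),x)-u_i(a,\theta(x),x)\big)\Big].
\]
This limit cannot be positive. The integrand is nonnegative, and it is positive on $H_i$ when $a$ is dominated for $i$. Thus, almost surely, $a$ is dominated for no entitled agent. Under Rules 2 and 3, however, at least $I-1$ agents are entitled, while $a$ is dominated for two agents. Hence Rule 1 applies almost surely, and by full support it does so at every type profile.

At a given type profile the named positions are independent and almost surely equal, so they are almost surely constant. Changing one agent's type does not affect what the others name. The constant is therefore the same position $p=(\pi_j,Y_0,\dots,Y_I)$ at all type profiles. Let $\beta_i(x_i)$ be the distribution of the report of type $x_i$. Then $g_j(\gamma^P,c_j)=\pi_j\beta$.

Finally, let player $i\ge0$ send the objection $(y,n)$ with $y\in Y_i$. The outcome is $y(\hat x_{-i})$ unless some other agent has sent a date above $n$, an event whose probability vanishes as $n\to\infty$. So $y\beta$ is a limit of options available to $i$, and $p\beta\preceq p(\gamma^P,c_j)$.

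The same arguments apply to $\bar\gamma^P$, where the last step is needed only for agents.
\end{proof}

For a mechanism $\gamma_j$ and rival positions $s$, let
\[
\mathcal V(\gamma_j,s)=\{V_j(p,s):p=p(\gamma_j,c_j)\text{ for some }c_j,\text{ and }p\text{ is stable with }s\}.
\]
A number $w$ is \emph{enforceable} against $j$ if, for every $\gamma_j\in\Gamma_j$, there is $s$ such that $\mathcal V(\gamma_j,s)$ contains a number at most $w$. It is \emph{robustly enforceable} if $s$ can always be chosen so that $\emptyset\ne\mathcal V(\gamma_j,s)\subseteq(-\infty,w]$.

\begin{lemma}\label{lem:reduce}
A profile $\pi$ is a PBE allocation (a robust PBE allocation) if and only if $\pi\in\Pi^B$ and, for every $j$, $V_j(\pi)$ is enforceable (robustly enforceable) against $j$.
\end{lemma}

\begin{proof}
In a PBE the positions generated on the path satisfy (\ref{st1}), so $\pi\in\Pi^B$. Given $\gamma_j$, let $s$ be the rival positions generated after the deviation to $\gamma_j$. If $\gamma_j=\gamma_j^*$, use a copy with relabeled messages. By Lemma \ref{lem:pos}(i), $\mathcal V(\gamma_j,s)$ is the set of $j$'s payoffs in the $j$-continuation equilibria $(c_j,c_{-j}^{\gamma_j})$. This proves necessity.

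For sufficiency, let each $k$ offer $\bar\gamma^{P_k}$, where $P_k$ consists of all his positions with $Y_0$ a singleton. This mechanism is admissible: a profile generating $\langle\pi_k'\rangle$ with $\pi_k'$ constant is a local equilibrium against anything. On the path, the agents generate the positions $\langle\pi_k\rangle$, which are $j$-stable for all $j$ because $\pi\in\Pi^B$. After a deviation $\gamma_j$, take the $s$ and $c_j$ supplied by (robust) enforceability. The rivals' own menus $Y_{0k}$ do not enter $j$-stability, so we may take them to be singletons. The agents can then generate $s$, by Lemma \ref{lem:canon}(i). Lemma \ref{lem:pos}(i) gives the conditions of Definition \ref{def:pbe}.
\end{proof}

\section{PBE allocations\label{sec:pbe}}

For $\pi_j\in B_j(\theta)$, let $D_j(\pi_j,\theta)$ be the set of pairs of a deception $\beta$ and a profile $\theta'\in\Pi_{-j}$ such that $\hat p(\pi_j,\theta)\beta$ is stable with $\langle\theta'\rangle$. To spell this out, let $Z_i(\theta')=\{(\theta_k'[x_{ik}])_{k\ne j}:x_{ik}\in X_i\}$ be the options that agent $i$ can obtain by reporting to the rivals. The conditions are
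\begin{align}
U_i(y\beta,z\mid x_i)&\le U_i\big((\pi_j\beta)[x_i],\theta'[x_i]\mid x_i\big)&&\forall i\ge1,\ x_i,\ y\in L_i(\pi_j,\theta),\ z\in Z_i(\theta'),\label{d1}\\
V_j(y\beta,\theta')&\le V_j(\pi_j\beta,\theta')&&\forall y\in L_0(\pi_j,\theta).\label{d2}
\end{align}
The set $D_j(\pi_j,\theta)$ is compact and may be empty. With $\min\emptyset=+\infty$, define
\[
\Phi_j(\theta)=\sup_{\pi_j\in B_j(\theta)}\ \min_{(\beta,\theta')\in D_j(\pi_j,\theta)}V_j(\pi_j\beta,\theta').
\]

\begin{theorem}\label{thm:pbe}
If the environment is economic at $j$, then $w$ is enforceable against $j$ if and only if $\Phi_j(\theta)\le w$ for some $\theta\in\Pi_{-j}$. Hence, if it is economic at every principal, the set of PBE allocations is
\[
\big\{\pi\in\Pi^B:\text{for each }j\text{ there is }\theta\in\Pi_{-j}\text{ with }V_j(\pi)\ge\Phi_j(\theta)\big\}.
\]
\end{theorem}

\begin{proof}
Suppose $\Phi_j(\theta)\le w$, and let $\gamma_j\in\Gamma_j$. Take a local equilibrium $c_j$ against $\theta$. By Lemma \ref{lem:pos}(ii), it generates a position $p\preceq\hat p(\pi_j,\theta)$ with $\pi_j\in B_j(\theta)$. There is $(\beta,\theta')\in D_j(\pi_j,\theta)$ with $V_j(\pi_j\beta,\theta')\le w$. The profile $c_j\beta$ generates $p\beta\preceq\hat p(\pi_j,\theta)\beta$, which is stable with $\langle\theta'\rangle$. So $w$ is enforceable.

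Conversely, suppose $\Phi_j(\theta)>w$ for every $\theta$. For each $\theta$, choose $\pi^\theta\in B_j(\theta)$ such that
\begin{equation}
V_j(\pi^\theta\beta,\theta')>w\quad\text{for all }(\beta,\theta')\in D_j(\pi^\theta,\theta).\label{good}
\end{equation}
Let $P=\{\hat p(\pi^\theta,\theta):\theta\in\Pi_{-j}\}$. By Lemmas \ref{lem:canon}(i) and \ref{lem:pos}(ii), $\gamma^P$ is admissible.

Suppose $p(\gamma^P,c_j)$ is stable with some $s$, whose direct mechanisms are $\theta'$. Then $c_j$ is a local equilibrium against $\theta'$. By Lemma \ref{lem:canon}(ii), $\hat p(\pi^\theta,\theta)\beta\preceq p(\gamma^P,c_j)$ for some $\theta$ and $\beta$. Shrinking the menus of all principals shows that $\hat p(\pi^\theta,\theta)\beta$ is stable with $\langle\theta'\rangle$. Thus $(\beta,\theta')\in D_j(\pi^\theta,\theta)$, and $j$'s payoff exceeds $w$ by (\ref{good}). So $w$ is not enforceable. Lemma \ref{lem:reduce} gives the second statement.
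\end{proof}

The three steps in the bound have a simple reading. The rivals name a state $\theta$. The deviator's mechanism must have some equilibrium $\pi_j$ in that state. He cannot then prevent the same messages from being used at any $(\beta,\theta')\in D_j(\pi_j,\theta)$, but he can rule out everything else.

\begin{corollary}
If the environment is economic at every principal and the action sets are finite, the set of PBE allocations is semialgebraic. With rational utilities and prior, it is decidable whether a given rational profile belongs to it.
\end{corollary}

\begin{proof}
By (\ref{d1}) and (\ref{d2}), the condition in Theorem \ref{thm:pbe} is a first-order formula in finitely many real variables, built from polynomial inequalities. Such formulas admit effective elimination of quantifiers (Tarski (1951)).
\end{proof}

\section{Robust PBE allocations\label{sec:robust}}

Under robustness, an unprofitable continuation equilibrium does the deviator no harm if a profitable one exists at the same rival positions. But adding a position to his mechanism may create equilibria at other rival positions, which must be answered in turn.

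For a position $p$ of $j$, let
\[
N(p)=\{s:p\beta\text{ is stable with }s\text{ for some deception }\beta\}.
\]
A set $S$ of profiles of rival positions is \emph{$w$-exploitable} if, for every $s\in S$, there is a position $p$ that is stable with $s$ and satisfies $V_j(p,s)>w$ and $N(p)\subseteq S$. Unions of $w$-exploitable sets are $w$-exploitable, so there is a largest one, $S_j(w)$. Its definition makes no reference to $\Gamma_j$.

If the environment is separable at $j$, then $B_j(\theta)$ does not depend on $\theta$ and is written $\Pi_j^B$. In that case $\Pi_{-j}^B$ denotes the compact set of rival profiles that are BIC for the utilities $u_{i,-j}$, and $\underline V_j$ is given by (\ref{han}).

\begin{theorem}\label{thm:robust}
If the environment is economic or separable at $j$, then $w$ is robustly enforceable against $j$ if and only if
\begin{equation}
\text{there is }\theta\in\Pi_{-j}\text{ with }N(\hat p(\pi_j,\theta))\not\subseteq S_j(w)\text{ for all }\pi_j\in B_j(\theta).\label{R}
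\end{equation}
Under separability at $j$, (\ref{R}) is equivalent to $w\ge\underline V_j$. If the environment is economic or separable at each principal, the robust PBE allocations are the $\pi\in\Pi^B$ such that, for every $j$, (\ref{R}) holds at $w=V_j(\pi)$.
\end{theorem}

\begin{proof}
First, (\ref{R}) implies robust enforceability in any environment. Suppose $w$ is not robustly enforceable. Then there is $\gamma_j\in\Gamma_j$ such that $\mathcal V(\gamma_j,s)$ contains a number above $w$ for every $s$ in
\[
S=\{s:\mathcal V(\gamma_j,s)\ne\emptyset\}.
\]
By Lemma \ref{lem:pos}(iii), $N(p)\subseteq S$ for every position $p$ generated in $\gamma_j$. Hence $S$ is $w$-exploitable. For any $\theta$, a local equilibrium against $\theta$ generates some $p\preceq\hat p(\pi_j,\theta)$ with $\pi_j\in B_j(\theta)$. Then $N(\hat p(\pi_j,\theta))\subseteq N(p)\subseteq S\subseteq S_j(w)$, so (\ref{R}) fails.

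Next, suppose the environment is economic at $j$ and (\ref{R}) fails. Let $P=\{p:N(p)\subseteq S_j(w)\}$. For each $\theta$ this set contains some $\hat p(\pi_j,\theta)$, so $\gamma^P$ is admissible. Suppose $\mathcal V(\gamma^P,s)\ne\emptyset$. By Lemma \ref{lem:canon}(ii), $s\in N(p)$ for some $p\in P$, and therefore $s\in S_j(w)$. Since $S_j(w)$ is $w$-exploitable, some $p'\in P$ is stable with $s$ and pays more than $w$. By Lemma \ref{lem:canon}(i), this payoff belongs to $\mathcal V(\gamma^P,s)$. So $w$ is not robustly enforceable.

Finally, suppose the environment is separable at $j$. The inequalities (\ref{st1}) for $(p,s)$ split into those for $p$ under $u_{ij}$ and those for $s$ under $u_{i,-j}$. Let $S^\circ$ be the set of $s$ satisfying the latter. Their direct mechanisms lie in $\Pi_{-j}^B$, and $N(p)\subseteq S^\circ$ for every $p$.

If $w<\underline V_j$, each $s\in S^\circ$ is stable with $\langle\pi_j\rangle$ for a best reply $\pi_j\in\Pi_j^B$, which pays more than $w$. Thus $S^\circ$ is $w$-exploitable and (\ref{R}) fails. Moreover, the admissible mechanism $\bar\gamma^P$ with $P=\{\langle\pi_j\rangle:\pi_j\in\Pi_j^B\}$ shows that $w$ is not robustly enforceable.

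If $w\ge\underline V_j$, let $\theta$ attain the minimum in (\ref{han}). Every $\hat p(\pi_j,\theta)$ is stable with $\langle\theta\rangle$, and no position stable with $\langle\theta\rangle$ pays more than $w$. So $\langle\theta\rangle\in N(\hat p(\pi_j,\theta))\setminus S_j(w)$, and (\ref{R}) holds. Lemma \ref{lem:reduce} gives the last statement.
\end{proof}

When the environment is separable at every principal, this is Han's theorem for finite type spaces with full support.

\subsection{A minmax formula}

Both characterizations simplify when the agents' preferences over $j$'s actions reveal enough about their types and about his rivals' actions.

Call $a_{-j},a'_{-j}\in A_{-j}$ \emph{equivalent at $x$} if $v_j(\cdot,a_{-j},x)=v_j(\cdot,a'_{-j},x)$ and, for each agent $i$, the difference $u_i(\cdot,a_{-j},x)-u_i(\cdot,a'_{-j},x)$ is constant on $A_j$. The leading case is that of profiles which differ only in quasilinear payments to the agents. Write $\theta\approx\theta'$ if $\theta(x)$ and $\theta'(x)$ are equivalent at $x$ for every $x$. This relation is closed, and equivalent profiles have the same $B_j$, $L_i$ and $V_j(\cdot,\theta)$.

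\begin{definition}
Principal $j$ \emph{can screen} if there are lotteries $\ell_i(x_i)\in A_j$ such that
\[
u_i(\ell_i(x_i),a_{-j},x)>u_i(\ell_i(x_i'),a_{-j},x)\quad\text{for all }i,\ x,\ a_{-j}\text{ and }x_i'\ne x_i.
\]
The environment is \emph{responsive at $j$} if, whenever $a_{-j}$ and $a_{-j}'$ are not equivalent at $x$, there are an agent $i$ and $b,b'\in A_j$ with
\[
u_i(b,a_{-j},x)>u_i(b',a_{-j},x)\quad\text{and}\quad u_i(b,a'_{-j},x)<u_i(b',a'_{-j},x).
\]
\end{definition}

\begin{definition}
A profile $\theta\in\Pi_{-j}$ is \emph{tamper-proof} if for every $\pi_j\in B_j(\theta)$ there is $\theta'\approx\theta$ such that
\begin{equation}
U_i(y,z\mid x_i)\le U_i(\pi_j[x_i],\theta'[x_i]\mid x_i)\quad\forall i\ge1,\ x_i,\ y\in L_i(\pi_j,\theta),\ z\in Z_i(\theta').\label{T}
\end{equation}
\end{definition}

Condition (\ref{T}) says that an option which tempts no type who is honest with the rivals also tempts no type who lies to them. For $\theta'\approx\theta$, it is equivalent to $(\mathrm{id},\theta')\in D_j(\pi_j,\theta)$. The set $\Theta_j$ of tamper-proof profiles contains the constant ones. Put
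\[
W_j(\theta)=\max_{\pi_j\in B_j(\theta)}V_j(\pi_j,\theta),\qquad V_j^*=\inf_{\theta\in\Theta_j}W_j(\theta).
\]

\begin{theorem}\label{thm:minmax}
Suppose that $j$ can screen, that the environment is economic at $j$, and that it is responsive or separable at $j$. Then $V_j^*$ is attained, and
\[
w\text{ is enforceable}\iff w\text{ is robustly enforceable}\iff w\ge V_j^*.
\]
Under separability, $V_j^*=\underline V_j$. If the hypotheses hold for every principal, the PBE allocations and the robust PBE allocations both form the set
\[
\{\pi\in\Pi^B:V_j(\pi)\ge V_j^*\text{ for all }j\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: in any environment, if $\theta\in\Theta_j$ and $w\ge W_j(\theta)$, then $w$ is robustly enforceable.} Given $\gamma_j\in\Gamma_j$, a local equilibrium against $\theta$ generates some $p\preceq\hat p(\pi_j,\theta)$. Choose $\theta'\approx\theta$ as in (\ref{T}). Then $p$ is stable with $\langle\theta'\rangle$. Any position stable with $\langle\theta'\rangle$ has its direct mechanism in $B_j(\theta')$, so it pays at most $W_j(\theta')=W_j(\theta)$.

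Robust enforceability implies enforceability. It remains to show that $V_j^*$ is attained and, in view of Theorem \ref{thm:pbe}, that $\Phi_j(\theta)\ge V_j^*$ for all $\theta$. For $\varepsilon\in(0,1)$ define
\[
\rho(x)=\frac1{I+1}\Big(\sum_{n\ge1}2^{-n}b^n+\sum_i\ell_i(x_i)\Big),\qquad\pi_j^\varepsilon=(1-\varepsilon)\pi_j+\varepsilon\rho.
\]
Truthful reporting to $\rho$ is strictly optimal against every $\theta$. If $\pi_j\in B_j(\theta)$, truthful reporting to $\pi_j^\varepsilon$ is thus strictly optimal against $\theta$, and so also against all nearby profiles.

\emph{Step 2: if $\pi_j\in B_j(\theta)$ and $(\beta,\theta')\in D_j(\pi_j^\varepsilon,\theta)$, then $\beta=\mathrm{id}$.} Fix $i$ and $x_i$, and let
\[
y=(1-\varepsilon)\sum_{\hat x_i}\beta_i(\hat x_i\mid x_i)\pi_j[\hat x_i]+\varepsilon\rho[x_i].
\]
Since $\pi_j,\rho\in B_j(\theta)$, we have $y\in L_i(\pi_j^\varepsilon,\theta)$. Moreover,
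\[
y\beta-(\pi_j^\varepsilon\beta)[x_i]=\frac\varepsilon{I+1}\Big(\ell_i(x_i)-\sum_{\hat x_i}\beta_i(\hat x_i\mid x_i)\ell_i(\hat x_i)\Big).
\]
Unless $\beta_i(x_i\mid x_i)=1$, this violates (\ref{d1}) at $z=\theta'[x_i]$.

\emph{Step 3: under responsiveness, the hypotheses of Step 2 also give $\theta'\approx\theta$.} Otherwise $\theta(x)$ and $\theta'(x)$ are not equivalent at some $x$. Some agent $i$ then strictly prefers $b$ to $b'$ at $(\theta(x),x)$, and $b'$ to $b$ at $(\theta'(x),x)$. By continuity we may take $b$ to be one of the $b^n$. Obtain $y$ from $\pi_j^\varepsilon[x_i]$ by adding $\delta(b'-b)$ at the single point $x_{-i}$. For small $\delta>0$ this is an option, because $\rho$ puts positive weight on $b$. Against $\theta$, type $x_i$ prefers truthful reporting to $y$. For small $\delta$ so do her other types, whose incentive constraints are strict. Hence $y\in L_i(\pi_j^\varepsilon,\theta)$. Against $\theta'$, type $x_i$ strictly prefers $y$, contrary to (\ref{d1}).

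By Steps 2 and 3, $\Phi_j(\theta)\ge V_j(\pi_j^\varepsilon,\theta)$. Letting $\varepsilon\to0$ gives
\begin{equation}
\Phi_j(\theta)\ge W_j(\theta)\quad\text{for all }\theta.\label{PW}
\end{equation}

\emph{Step 4: under responsiveness, if $\theta^n\to\theta$ and $\Phi_j(\theta^n)<\infty$ for all $n$, then $\theta\in\Theta_j$.} Fix $\pi_j\in B_j(\theta)$ and $\varepsilon$. Choose $\eta\in(0,1)$ with $(1-\eta)^2=1-\varepsilon$, so that $\pi_j^\varepsilon=(\pi_j^\eta)^\eta$. For large $n$ we have $\pi_j^\eta\in B_j(\theta^n)$. The set $D_j(\pi_j^\varepsilon,\theta^n)$ is then nonempty because $\Phi_j(\theta^n)<\infty$. By Steps 2 and 3 it contains a pair $(\mathrm{id},\tilde\theta^n)$ with $\tilde\theta^n\approx\theta^n$. Let $\theta_\varepsilon$ be a limit point of $(\tilde\theta^n)$. Then $\theta_\varepsilon\approx\theta$.

Take an agent $i$ with at least two types and $y\in L_i(\pi_j,\theta)$, and put
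\[
y^\varepsilon=(1-\varepsilon)y+\frac\varepsilon{|X_i|}\sum_{x_i'}\rho[x_i'].
\]
This option satisfies the inequalities defining $L_i(\pi_j^\varepsilon,\theta)$ strictly, so it lies in $L_i(\pi_j^\varepsilon,\theta^n)$ for large $n$. Passing to the limit in (\ref{d1}) gives
\[
U_i(y^\varepsilon,z\mid x_i)\le U_i(\pi_j^\varepsilon[x_i],\theta_\varepsilon[x_i]\mid x_i)\quad\text{for all }x_i\text{ and }z\in Z_i(\theta_\varepsilon).
\]
Let $\theta'\approx\theta$ be a limit point of $\theta_\varepsilon$ as $\varepsilon\to0$. It does not depend on $i$ or $y$, and it satisfies (\ref{T}) for every agent with at least two types. For an agent with one type, (\ref{T}) follows from $L_i(\pi_j,\theta)=L_i(\pi_j,\theta')$. Hence $\theta\in\Theta_j$.

\emph{Step 5: the responsive case.} If $\Phi_j(\theta)<\infty$, Step 4 with a constant sequence gives $\theta\in\Theta_j$, and (\ref{PW}) gives $\Phi_j(\theta)\ge V_j^*$. On $\Theta_j$ we have $\Phi_j\le W_j<\infty$, so Step 4 also shows that $\Theta_j$ is closed. The function $W_j$ is lower semicontinuous, because $\pi_j^\varepsilon$ remains feasible near $\theta$ whenever $\pi_j\in B_j(\theta)$. Thus $V_j^*$ is attained.

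\emph{Step 6: the separable case.} Here $\Pi_{-j}^B\subseteq\Theta_j$. Taking $y=\pi_j[x_i]$ in (\ref{T}) shows that each member of $\Theta_j$ is equivalent to a member of $\Pi_{-j}^B$. So $V_j^*=\underline V_j$, and it is attained.

Given any $\theta$, let $\pi_j$ maximize $V_j(\cdot,\theta)$ on $\Pi_j^B$, and let $(\beta,\theta')\in D_j(\pi_j^\varepsilon,\theta)$. Step 2 gives $\beta=\mathrm{id}$, and then (\ref{d1}) gives $\theta'\in\Pi_{-j}^B$. For every $\pi_j'\in\Pi_j^B$, the mixture $(1-\varepsilon)\pi_j'+\varepsilon\rho$ lies in $L_0(\pi_j^\varepsilon,\theta)$. By (\ref{d2}),
\[
V_j(\pi_j^\varepsilon,\theta')\ge(1-\varepsilon)W_j(\theta')+\varepsilon V_j(\rho,\theta')\ge(1-\varepsilon)\underline V_j-\varepsilon\max|v_j|.
\]
Letting $\varepsilon\to0$ gives $\Phi_j(\theta)\ge\underline V_j$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Quasilinear environments}

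Call the environment \emph{quasilinear} if each principal $k$ chooses a decision $q_k$ from a finite set $Q_k$ and payments $t_{ik}\ge0$ with $\sum_it_{ik}\le\bar t_k$, and
\[
u_i=h_i(q,x)+\sum_kt_{ik},\qquad v_j=f_j(q,x)-\sum_it_{ij}.
\]
Agent $i$'s \emph{willingness to pay} for $q_j$ over $q_j'$ is $h_i(q_j,q_{-j},x)-h_i(q_j',q_{-j},x)$.

\begin{proposition}\label{prop:ql}
A quasilinear environment with $\bar t_j>0$ is economic at $j$. Moreover:
\begin{enumerate}
\item[(i)] If $f_j$ does not depend on $q_{-j}$, it is responsive at $j$ for every $h$.
\item[(ii)] If $I(|Q_j|-1)\ge|Q_{-j}|-1$, it is responsive at $j$ for all $h$ outside a closed null set.
\item[(iii)] Principal $j$ can screen if, for each agent, there are $q_j,q_j'$ such that the willingness to pay of her different types stays in pairwise disjoint closed intervals as $(q_{-j},x_{-i})$ varies.
\end{enumerate}
\end{proposition}

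\begin{proof}
The first claim was shown in Section \ref{sec:model}. Start from $q_j'$ and interior payments. A \emph{trade at price $\xi$} switches to $q_j$ with a small probability $\delta$ and lowers $t_{ij}$ by $\delta\xi$. Agent $i$ gains from it if her expected willingness to pay is above $\xi$, and loses if it is below.

If some expected willingness to pay at $x$ differs between $a_{-j}$ and $a'_{-j}$, a trade at an intermediate price gives the required reversal. Otherwise each agent's utilities under the two profiles differ by a constant. In case (i) the profiles are then equivalent. In case (ii), consider the linear map from differences of distributions on $Q_{-j}$ to the resulting $I(|Q_j|-1)$ differences in willingness to pay over a fixed $q_j'$. It is injective for every $x$ unless $h$ lies in a proper algebraic set. The two profiles then induce the same distribution on $Q_{-j}$, so they are equivalent.

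For (iii), choose a price in each gap between the intervals. Let $\ell_i(x_i)$ pick one of these prices at random and carry out the trade if type $x_i$ gains from it. Any two types disagree at some price.
\end{proof}

An example shows that tamper-proofness matters. There are two principals and three agents. Only agent 1 has private information, with $x_1$ uniform on $\{0,1\}$. Principal 1 chooses $(e,\kappa)\in\{0,1\}^2$ and payments $t_i$ from a positive budget. Principal 2 chooses $(q',q'')\in\{0,1\}^2$ and has no budget. The utilities are
\begin{gather*}
u_1=t_1+\mathbf 1\{e=x_1\}+\mathbf 1\{q'=x_1\}-2\kappa\mathbf 1\{q''=x_1\},\quad u_2=t_2+\kappa q',\quad u_3=t_3+\kappa q'q'',\\
v_1=\mathbf 1\{q''\ne x_1\}-\kappa-t_1-t_2-t_3,\qquad v_2=0.
\end{gather*}
Principal 1 can screen with $e$. The three agents' willingness to pay for $\kappa=1$ determines the lottery over $(q',q'')$. So the environment is responsive at 1, and $\approx$ is equality.

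Let $d'=\Pr(q'=1\mid x_1=1)-\Pr(q'=1\mid x_1=0)$ under $\theta$, and define $d''$ likewise. Agent 1's options are lotteries over principal 1's actions. Taking $\pi_1\equiv y$ in (\ref{T}) shows that a tamper-proof $\theta$ must keep her honest against each such lottery, and this is clearly sufficient too. Thus $\theta\in\Theta_1$ if and only if $d'\ge0$ and $d'\ge2d''$. Since $W_1(\theta)=(1-d'')/2$, we obtain $V_1^*=1/4$. By Step 1 above, $0$ is robustly enforceable against principal 2. Both equilibrium sets therefore equal $\{\pi\in\Pi^B:V_1(\pi)\ge1/4\}$.

By contrast, the punishment with $d'=d''=1$ forms a BIC profile with a constant action that has $\kappa=0$, and no reply to it earns more than $0$. A minmax over BIC profiles would give too low a bound. Punishments that ignore types would give $1/2$, which is too high.

\section{Discussion\label{sec:disc}}

\subsection{Standard competing mechanism games}

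Suppose principals may offer only admissible standard mechanisms. Replace every $Y_0$ and $L_0$ by the singleton containing the direct mechanism, and replace $\gamma^P$ by $\bar\gamma^P$. The proofs of Theorems \ref{thm:pbe} and \ref{thm:robust} then apply unchanged. So does the responsive case of Theorem \ref{thm:minmax}, since only Step 6 relies on the principal's own message.

In particular, under separability the robust PBE allocations of the standard game are again described by (\ref{han}). Han (2023, Section 6.1) argues that a description in BIC direct mechanisms is not available for that game. The obstacle disappears when the deviator may let the agents select his direct mechanism by consensus.

\subsection{Strongly robust PBE allocations}

Han (2023, Section 3) notes that the set of strongly robust allocations has not been identified. Lemma \ref{lem:canon} identifies it in separable economic environments.

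Under separability at $k$, the agents' lower contour sets at $\pi_k\in\Pi_k^B$ do not depend on the other principals. Let $p(\pi_k)$ be the position with these menus and with $Y_0=\{\pi_k\}$. Let $K_k(\pi_k)$ consist of all $\pi_k\beta$ such that, in the position $p(\pi_k)\beta$, no type of any agent prefers an option in her menu to truthful reporting, according to $u_{ik}$.

\begin{proposition}
Suppose the environment is both separable and economic at every principal. Then $\pi$ is a strongly robust PBE allocation if and only if $\pi\in\Pi^B$ and
\[
V_j(\pi)\ge V_j(\pi_j',\theta)\quad\text{for all }j,\ \pi_j'\in\Pi_j^B\text{ and }\theta\in\prod_{k\ne j}K_k(\pi_k).
\]
\end{proposition}

\begin{proof}
The agents' incentive constraints split principal by principal. Take a strongly robust PBE with allocation $\pi$, and let $\theta_k=\pi_k\beta^k$ with $\beta^k$ as in the definition of $K_k(\pi_k)$. By Lemma \ref{lem:pos}, the agents' strategies in $c_k^*\beta^k$ are best replies in $\gamma_k^*$. If $j$ deviates to (a relabeled copy of) $\pi_j'$, these strategies and truthful reporting to $j$ form a $j$-continuation equilibrium. This proves necessity.

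Conversely, let each $k$ offer $\bar\gamma^P$ with $P=\{p(\pi_k)\}$. A profile generating $p(\pi_k)$ is a local equilibrium against anything. So these mechanisms are admissible and support $\pi$ on the path. After a deviation by $j$, the same profiles and a local equilibrium of $\gamma_j$ against $\pi_{-j}$ form a $j$-continuation equilibrium. In any $j$-continuation equilibrium, $j$'s direct mechanism lies in $\Pi_j^B$, and rival $k$'s lies in $K_k(\pi_k)$ by Lemma \ref{lem:canon}(ii). Hence $j$ does not gain.
\end{proof}

\subsection{Finite mechanisms}

In separable quasilinear environments with screening, finite mechanisms are enough to remove the robustness refinement from Han's theorem.

\begin{proposition}\label{prop:finite}
Suppose the environment is quasilinear and separable at every principal, and every principal can screen and has a positive budget. Replace each $\Gamma_j$ by any subclass that contains all finite mechanisms. Then the PBE allocations are the $\pi\in\Pi^B$ with $V_j(\pi)\ge\underline V_j$ for all $j$.
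\end{proposition}

\begin{proof}
Sufficiency uses Han's finite deviator-reporting mechanisms. Each agent reports her type and the name of a deviator, if any. Principal $k$ applies $\pi_k$ unless a strict majority names some $j\ne k$. In that case he applies his part of a minimizer in (\ref{han}). After a deviation, all agents name the deviator and a local equilibrium against that minimizer is played. It pays him at most $\underline V_j$.

For necessity, fix a small $\varepsilon>0$. Choose a finite set $\Pi'\subseteq\Pi_j^B$ that contains an $\varepsilon$-best reply in $\Pi_j^B$ to every $\theta$. Consider the following deviation. Principal $j$ names $\pi_j\in\Pi'$, and each agent sends type reports $x_i^0,\dots,x_i^K$.
\begin{itemize}
\item With probability $\varepsilon$, the outcome is $\rho(x^0)$.
\item With probability $\varepsilon^2$, a fixed decision is taken and each agent receives a bonus $\bar t_j/I$. The bonus is withheld from the agents with $x_i^n\ne x_i^0$ at the least $n$ for which $x^n\ne x^0$.
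\item Otherwise the outcome is $\pi_j(x^n)$, with $n$ uniform on $\{1,\dots,K\}$.
\end{itemize}
For small $\varepsilon$, independently of $K$, the reports $x_i^0$ are truthful in every equilibrium. Let $R$ bound the range of every $u_{ij}$, and choose $K$ with $2R/K<\varepsilon^2\bar t_j/I$.

Suppose some report is false with positive probability. Let $n_i$ be the first round in which agent $i$ lies with positive probability. Choose $i$ to minimize it, and put $n=\min_{h\ne i}n_h$, possibly infinite. Take a message that some type of $i$ uses and that lies in round $n_i$. It forfeits the bonus for sure. Correct all its reports through round $n$. This does not hurt her in rounds before $n$, because the others are then truthful and $\Pi'\subseteq\Pi_j^B$. If $n=\infty$, she gains the bonus. Otherwise let $\lambda>0$ be the probability, given her type, that another agent lies in round $n$. She gains the bonus on that event, which is worth $\lambda\varepsilon^2\bar t_j/I$. By incentive compatibility, she loses at most $2\lambda R/K$ in round $n$. Either way she is strictly better off, a contradiction.

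So all reports are truthful, and $j$ names best replies within $\Pi'$ to his rivals' profile, which lies in $\Pi_{-j}^B$. He thus secures $\underline V_j-O(\varepsilon)$.
\end{proof}

\subsection{Scope of the results}

Han allows compact metric type spaces, whereas types here are finite with full support. The economic condition is used only through Lemma \ref{lem:canon}(ii), and environments that are neither economic nor separable are not characterized. Correlated randomization across principals and private disclosures are outside the model. The theorems describe the equilibrium sets but do not assert that they are nonempty.

Without separability, the necessity proofs use mechanisms with unbounded integer messages. The allocations described here remain equilibrium allocations in any smaller game that contains the mechanisms of Lemma \ref{lem:reduce}, but such a game may have further equilibria. This paper does not characterize nonseparable games in which only finite mechanisms are allowed.

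\end{document}
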